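# EXISTENCE OF WEAK PROXIMAL INFIMA BY CONNECTEDNESS

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** ordered vector spaces, cones with nonempty interior, proximal infimum, infimal set, domination property, connectedness.

A subset of an ordered vector space may have no minimal point, and vector duality therefore needs a substitute for the infimum. One substitute is the set of proximal infimum points of Isac and Postolică [4]. The main result of Stamate [8, Theorem 4.3] states that a nonempty set with a finite weak infimum has weak proximal infima. It also states that each point of the set lies above one of them, and each weak infimum below one of them. The space in [8] is locally convex, and the ordering cone is convex, pointed and normal, with nonempty interior and Daniell closure. The proof applies Borwein's existence theorem for minimal points twice, and then uses a series of closure identities to pass from the closed cone to its interior.

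The closest earlier work is the theory of infimal sets of Nieuwenhuis [7], Tanino [9] and Löhne [5], which we quote from the account in [3, Section 2.1]. There one forms the upper closure of the set, shows that it has weakly minimal points [5, Corollary 1.44], and derives a decomposition of the space [5, Corollary 1.48]. Stamate's conclusions follow from these results without normality, local convexity or the Daniell property. The removal of these hypotheses is thus not new.

The purpose of this note is to give a simpler proof, valid for every pointed convex cone with nonempty interior in a real topological vector space. The two conditions defining a weak proximal infimum say exactly that the point avoids two disjoint open sets. A line which meets both sets must contain such a point, and this one observation gives existence and both domination statements. The use of a connected line in a positive direction is borrowed from utility theory, where it appears in the textbook form of Wold's construction (see [6, Proposition 3.C.1] and [1]).

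We first fix the notation, then prove the theorem and compare the proof with the other approaches. In the last section we apply the same argument to determine the pointed convex cones for which the conclusion holds.

**1. Notations and domination properties.** Let $Z$ be a real vector space and $K\subseteq Z$ a pointed convex cone, so that $K\cap(-K)=\{0\}$. Put $P=K\setminus\{0\}$. Then $P+P\subseteq P$ and $tP=P$ for $t>0$. We write $x<y$ when $y-x\in P$; this relation is transitive. It is extended to $\overline Z=Z\cup\{-\infty,+\infty\}$ by $-\infty<z<+\infty$ for $z\in Z$. Throughout, $A$ is a nonempty subset of $Z$.

**Definition 1.1.** ([4], [8])

1. *A point $p\in\overline Z$ is an infimum of $A$ if $a<p$ holds for no $a\in A$. These points form the set $INF(A\mid K)$.*

2. *An infimum $p$ is proximal if every $q\in\overline Z$ with $p<q$ satisfies $a<q$ for some $a\in A$. These points form the set $INF_1(A\mid K)$.*

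Reversing the order gives
$$SUP(A\mid K)=-INF(-A\mid K),\qquad SUP_1(A\mid K)=-INF_1(-A\mid K).$$

**Definition 1.2.** ([8]) *The set $A$ has the domination property*

1. (P) *if $INF_1(A\mid K)\ne\emptyset,\{-\infty\}$ and $A\subseteq INF_1(A\mid K)+K$;*

2. (P′) *if $SUP_1(A\mid K)\ne\emptyset,\{+\infty\}$ and $A\subseteq SUP_1(A\mid K)-K$.*

**Remark 1.1.** The point $-\infty$ is always an infimum of $A$, and $+\infty$ never is. Hence $INF(A\mid K)\neq\{-\infty\}$ means that $A$ has an infimum $c\in Z$. In this case the choice $q=c$ shows that $-\infty$ is not proximal, so $INF_1(A\mid K)\subseteq Z$. Since $A\ne\emptyset$, the value $q=+\infty$ never needs to be tested in Definition 1.1.

**2. The existence result for weak proximal infima.** In this section $Z$ is a real topological vector space, $Z_+$ is a pointed convex cone with nonempty interior, and $K$ is the pointed convex cone $\operatorname{Int}Z_+\cup\{0\}$. The notions of Section 1 for this cone are called weak, and are written $wINF\,A$, $wINF_1A$, $wSUP\,A$, $wSUP_1A$, (wP) and (wP′).

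The theorem below is immediate for $Z=\{0\}$, so we assume $Z\ne\{0\}$. Then $0\notin\operatorname{Int}Z_+$, because a cone which is a neighborhood of $0$ is the whole space. Thus $P=\operatorname{Int}Z_+$ is nonempty and open.

**Theorem 2.1.** *Let $Z$ be a real topological vector space, $Z_+$ a pointed convex cone with nonempty interior, $K=\operatorname{Int}Z_+\cup\{0\}$ and $\emptyset\ne A\subseteq Z$.*

1. *If $wINF\,A\ne\{-\infty\}$, then $A$ has property* (wP) *and*
$$wINF\,A=(wINF_1A-K)\cup\{-\infty\}.\tag{1}$$

2. *If $wSUP\,A\ne\{+\infty\}$, then $A$ has property* (wP′) *and*
$$wSUP\,A=(wSUP_1A+K)\cup\{+\infty\}.\tag{2}$$

**Proof.** The second assertion is the first applied to $-A$. For the first, put
$$M=wINF_1A,\qquad L=Z\cap wINF\,A,\qquad U=A+P,\qquad V=L-P.$$
By Remark 1.1, $L\neq\emptyset$ and $M\subseteq Z$. The sets $U$ and $V$ are open. They are disjoint, since $a<x<c$ is impossible for $a\in A$ and $c\in L$. For $p\in Z$, the condition $p\notin U$ says that $p$ is a weak infimum. The condition $p\notin V$ says that no $q>p$ is a weak infimum, which is the requirement of proximality. So Definition 1.1 reads
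$$M=Z\setminus(U\cup V).\tag{3}$$

Fix $e\in P$, $a\in A$ and $c\in L$, and let $z\in Z$. For large $t>0$ the vectors $e+(z-a)/t$ and $e+(c-z)/t$ lie in the open set $P$. Multiplying by $t$, we obtain
$$z+te\in U,\qquad z-te\in V.\tag{4}$$
The line $z+\mathbb Re$ is connected, so two disjoint open sets which both meet it cannot cover it. By (3), it contains a point $p\in M$. In particular $M\ne\emptyset$, and
$$z<p,\qquad z=p\qquad\text{or}\qquad p<z.\tag{5}$$

If $z\in A$, the first case is excluded because $p\notin U$. Hence $A\subseteq M+K$, and (wP) holds.

If $z\in L$, the last case is excluded because $p\notin V$. Hence $L\subseteq M-K$. Conversely $M-K\subseteq L$, since by transitivity a point below a weak infimum is a weak infimum. This gives (1). □

**Remark 2.1.** Theorem 2.1 contains the whole of [8, Theorem 4.3]. The hypothesis of the second assertion is printed there as $wSUP\,A\ne\{-\infty\}$. This is a misprint for $wSUP\,A\ne\{+\infty\}$, the condition used in the proof in [8]. Indeed, the printed condition holds for every $A$, while (wP′) fails for $A=Z=\mathbb R$.

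**Remark 2.2.** The only existence principle used above is the connectedness of $\mathbb R$. Some such principle is unavoidable, because for $Z=\mathbb R$ the theorem asserts that a nonempty set bounded below has a greatest lower bound. Unlike the approaches of [8] and [5], the proof takes no closure and needs no auxiliary result on minimal points.

One can also reach the point $p$ by scalarization with a Gerstewitz functional ([2], [10]), setting $t_0=\inf\{t\in\mathbb R: z+te\in A+P\}$. Finiteness of $t_0$ corresponds to (4). One must then show that $z+t_0e$ is a weak infimum, show that it is proximal, and find the sign of $t_0$ for $z\in A$ and for $z\in L$. The introduction of the second open set $V$ removes the first two verifications, and reduces the third to the relations $p\notin U$ and $p\notin V$.

The known decomposition of the space (see [3, Proposition 2.1]) follows at once from the same proof.

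**Corollary 2.1.** *In the setting of Theorem 2.1, suppose that $wINF\,A\ne\{-\infty\}$, and put $M=wINF_1A$ and $P=K\setminus\{0\}$. Then $Z$ is the disjoint union of $M-P$, $M$ and $M+P$, and $M+P=A+P$. Every line with direction in $P$ meets $M$ exactly once.*

**Proof.** By (5), the sets $M-P$, $M$ and $M+P$ cover $Z$. By Definition 1.1, they are contained in $V$, $M$ and $U$ respectively. The latter sets are pairwise disjoint, so the three inclusions are equalities. We have seen that every line with direction in $P$ meets $M$. It cannot do so twice, since $M\cap(M+P)=\emptyset$. □

**3. An application to general ordering cones.** We return to the setting of Section 1, with no topology on $Z$. The set $P$ is called algebraically open if, for all $e\in P$ and $x\in Z$, one has $e+sx\in P$ whenever $|s|$ is small enough. This is all the openness that the preceding proof uses, and it is also necessary.

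**Theorem 3.1.** *Let $K\neq\{0\}$ be a pointed convex cone in a real vector space $Z$. The following assertions are equivalent:*

1. *$P=K\setminus\{0\}$ is algebraically open.*

2. *Every nonempty $A\subseteq Z$ with $INF(A\mid K)\ne\{-\infty\}$ has property* (P) *and satisfies*
$$INF(A\mid K)=(INF_1(A\mid K)-K)\cup\{-\infty\}.$$

3. *Every nonempty $A\subseteq Z$ with $INF(A\mid K)\ne\{-\infty\}$ has a proximal infimum.*

**Proof.** Define $M,L,U,V$ as in the proof of Theorem 2.1, now for the cone $K$. When $L\ne\emptyset$, formula (3) and the disjointness of $U$ and $V$ remain valid, since they came from the definitions and transitivity alone.

$1\Rightarrow2$. Fix $e\in P$ and let $z\in Z$. Algebraic openness gives (4) as before. It also shows that $\{t: z+te\in a+P\}$ and $\{t: z+te\in c-P\}$ are open in $\mathbb R$ for all $a\in A$ and $c\in L$. Therefore $\{t:z+te\in U\}$ and $\{t:z+te\in V\}$ are disjoint nonempty open subsets of $\mathbb R$, and they cannot cover it. This yields $p\in M$ satisfying (5). The rest of the proof of Theorem 2.1 uses no topology.

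$2\Rightarrow3$. This is part of property (P).

$3\Rightarrow1$. Let $e\in P$ and take $A=\mathbb Re$. The set $L=Z\setminus(\mathbb Re+P)$ satisfies $L=L-e\subseteq V$, so $U\cup V=Z$. If $L$ were nonempty, (3) would give $M=\emptyset$, contrary to assertion 3. Hence $Z=\mathbb Re+P$.

For each $x\in Z$ we thus have $x+te\in P$ for some real $t$, and then for every larger $t$. Dividing by large positive $t$, we get $e+sx\in P$ for all small $s>0$. The same argument for $-x$ covers small $s<0$. □

**Remark 3.1.** In particular, the weak order in Theorem 2.1 cannot in general be replaced by the order of $Z_+$ itself. For $K=\mathbb R^2_+$ and $A=\mathbb R\times\{0\}$, the finite infima form the open lower half-plane, and none of them is proximal.
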